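\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{\Large\bf Minimax rates for change points in variance-covariance matrices\\ under mixing and tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when change points in a $p\times p$ variance--covariance matrix can be detected, and how precisely they can be dated, assuming only strong mixing, coordinatewise tail bounds and bounded eigenvalues. Let the mixing coefficients decay as $k^{-a}$, $a>1$, let the tails have index $q>2$, and put $\nu=(1+1/a)/(1-2/q)$. For small jumps of Frobenius norm $\eta$ and regimes proportional to the sample size, the shortest regime that permits detection has length of order $p^{3/2}/\eta^2$ if $\nu<3/2$, $p^\nu/\eta^2$ if $3/2<\nu<2$, and $(p/\eta)^\nu$ if $\nu>2$. We find the logarithmic corrections at both transitions and the minimax localization error in every case. All these rates are sharp up to constants, and one procedure attains them in $O(Tp^2)$ operations on $T$ observations. For geometric mixing and exponential tails, the critical power of the dimension is thus $3/2$, against $1$ for independent Gaussian data and $2$ in the existing guarantees for fused estimators. Sparsity lowers this boundary only when the matrices have fewer than about $p^{3/2}$ non-zero entries.

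\medskip
\noindent\textbf{Key words}: Heavy tails, High-dimensional time series, Minimax rates, Sparsity, Strong mixing, Structural breaks.
\end{abstract}

\section{Introduction}

Breaks in the second moments of a large panel are usually studied under three conditions: the series is strongly mixing, each coordinate satisfies a tail bound, and the variance--covariance matrices have bounded eigenvalues. These conditions suit financial data because they allow uncorrelated coordinates to be strongly dependent, for instance through a common volatility. This paper asks how large a break must be to be found under these conditions alone.

One group of methods penalizes successive differences of the parameter; see \citet{HL}, \citet{BV} and \citet{GN}. Our starting point is the work of \citet{LP}, who apply an adaptive Group Fused LASSO to the matrices $X_tX_t^\top$ under geometric mixing and exponential tails. Write $\Delta$ for the minimal regime length and $\eta$ for the minimal jump in Frobenius norm. Their theory requires $\Delta\eta^2\gg p^2\log(pT)$ and gives a localization radius larger than $p^2\log(pT)/\eta^2$. It excludes underestimation of the number of breaks, while its localization results assume that this number is not overestimated by too much. No lower bound is given, so it is unclear whether the factor $p^2$ belongs to the problem.

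A second group of works studies optimality under stronger distributional conditions. For independent Gaussian vectors, \citet{CM} show that testing in Frobenius norm needs a sample size of order $p/\eta^2$. The two-sample Frobenius tests of \citet{LC} and \citet{Do} assume a linear model with nearly independent components and an elliptical model, respectively. \citet{WYR}, \citet{Mo} and \citet{Luo} obtain minimax results for changes in operator norm when the whole vector is sub-Gaussian. For changes in the mean, see \citet{LGS} and \citet{PCV}, and for heavy tails \citet{LCWY}, whose main results assume independent noise entries. These results do not give the rate under coordinatewise conditions.

We make three contributions. First, we find the detection boundary and the localization error, up to constants, for every mixing exponent $a>1$ and every tail index $q>2$. There are two phase transitions, on the lines $2/a+6/q=1$ and $1/a+4/q=1$. Second, under the distributional assumptions of \citet{LP}, the boundary is $\Delta\eta^2\asymp p^{3/2}$, and any number of breaks can be counted exactly at the price of a logarithmic factor. Third, we quantify the gain from sparsity, and show that the localization error can fall by a power of $p$ when the signal grows by a logarithmic factor.

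The upper bounds come from a bound on every eigenvalue of the long-run covariance of $X_tX_t^\top$. The lower bounds come from one family of Markov chains that is extremal at all scales of this spectrum simultaneously. Several of the tools are standard: inner products of split samples \citep{KR}, medians of means \citep{LM}, thresholding \citep{BL}, and random paired perturbations of a discrete law \citep{Pa}. Chains that linger where the observations are large were used by \citet{DMR} to show that their central limit theorem is sharp.

Section~\ref{sec:frame} describes the model and the procedure. Section~\ref{sec:asy} states the rates, and Section~\ref{sec:impl} discusses computation and tuning. The appendices contain the proofs.

\textbf{\textit{Notation:}} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry. For linear operators on $\Rb^{p\times p}$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. For a random matrix $U$, $M_U=\Eb[U\otimes U]$ is the operator $A\mapsto\Eb[\langle U,A\rangle U]$. The letters $C,c$ denote positive constants that may change from line to line and depend only on the constants in the assumptions. We write $x\asymp y$ if $cy\le x\le Cy$.

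\section{Framework}\label{sec:frame}

We observe centered vectors $X_1,\dots,X_T\in\Rb^p$, $p\ge4$. There are dates $1=T_0^*<T_1^*<\dots<T^*_{m^*+1}=T+1$ such that $\mathrm{Var}(X_t)=\Sigma_j^*$ on the regime $\Bc_j^*=\{T^*_{j-1},\dots,T_j^*-1\}$. The number $m^*\ge0$ is unknown. For an integer $\Delta$ and some $\eta>0$, we suppose that
\begin{equation}\label{eq:class}
\min_{j\le m^*+1}|\Bc_j^*|\ge\Delta,\qquad \min_{j\le m^*}\|\Sigma^*_{j+1}-\Sigma^*_j\|\ge\eta,
\end{equation}
and we put $L=T/\Delta$. The process need not be stationary within a regime. Let $Y_t=X_tX_t^\top$. For an interval $J$ of dates, let $\bar Y(J)=|J|^{-1}\sum_{t\in J}Y_t$ and $U(J)=\bar Y(J)-\Eb\bar Y(J)$.

The procedure uses $\Delta$, a threshold $\lambda\ge0$ and a number of votes $K\ge1$. Let $h$ be the largest power of two not exceeding $\Delta/8$. Define the \emph{cells} $\Cc_i=\{(i-1)h+1,\dots,ih\}$ for $1\le i\le\lfloor T/h\rfloor$; there are at most $16L$ of them. Let $n=\lfloor h/(4K)\rfloor$. The conditions of our theorems ensure $n\ge1$, so that $n\asymp\Delta/K$. Cut the first $4Kn$ dates of $\Cc_i$ into consecutive blocks of length $n$ and keep every second block. Call the retained blocks $J_{i,1},\dots,J_{i,2K}$. There are two stages.
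\begin{itemize}
\item[(i)] \emph{Detection.} For every cell $\Cc_i$ other than the first and the last, and for $l=1,\dots,K$, compute
\[
W_{i,l}=\big\langle \bar Y(J_{i+1,2l-1})-\bar Y(J_{i-1,2l-1}),\ \bar Y(J_{i+1,2l})-\bar Y(J_{i-1,2l})\big\rangle .
\]
Flag $i$ if $W_{i,l}>\lambda$ for more than $3K/4$ values of $l$. Let $\widehat m$ be the number of maximal runs of consecutive flagged indices, and let $\widehat\imath_j$ be the first index of the $j$-th run.
\item[(ii)] \emph{Localization.} Put $\widehat\Sigma(\Cc)=\bar Y(\Cc)$ for each cell $\Cc$. With $i=\widehat\imath_j$, define
\[
G_i(J)=\Big\langle\widehat\Sigma(\Cc_{i+4})-\widehat\Sigma(\Cc_{i-3}),\ \bar Y(J)-\tfrac12\bar Y(\Cc_{i-1})-\tfrac12\bar Y(\Cc_{i+2})\Big\rangle .
\]
Start from $I=\Cc_i\cup\Cc_{i+1}$. While $|I|>2$, cut $I$ into four consecutive quarters $J_1,\dots,J_4$. Let $l$ be the smallest element of $\{2,3\}$ with $G_i(J_l)>0$, or $l=4$ if there is none, and replace $I$ by $J_{l-1}\cup J_l$. Finally set $\widehat T_j=\min I$. If a required cell does not exist, define the output arbitrarily.
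\end{itemize}

The \emph{sparse version} uses a level $\vartheta>0$ in place of $\lambda$. In this version, $\widehat\Sigma(\Cc_i)$ is the entrywise median (the $K$-th smallest value) of $\bar Y(J_{i,1}),\dots,\bar Y(J_{i,2K})$, with the entries of modulus at most $\vartheta$ set to zero. The index $i$ is flagged if $\|\widehat\Sigma(\Cc_{i+1})-\widehat\Sigma(\Cc_{i-1})\|_{\max}>4\vartheta$, and stage (ii) uses the new $\widehat\Sigma$. The regimes are estimated by $\widehat\Sigma_1=\widehat\Sigma(\Cc_1)$ and $\widehat\Sigma_{j+1}=\widehat\Sigma(\Cc_{\widehat\imath_j+2})$.

Let $\Cc_{i_j}$ be the cell that contains $T_j^*$. Since $\Delta\ge8h$, the four cells before it lie in $\Bc_j^*$, the four cells after it lie in $\Bc^*_{j+1}$, and $i_{j+1}-i_j\ge8$. Define
\[
\Ec=\{\text{every } i_j \text{ is flagged, and every flagged index is within distance one of some } i_j\}.
\]
On $\Ec$ we have $\widehat m=m^*$ and $\widehat\imath_j\in\{i_j-1,i_j\}$ for all $j$.

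\section{Asymptotic properties}\label{sec:asy}

For $k\ge1$, let $\alpha(k)$ be the supremum of $|\Pb(A\cap B)-\Pb(A)\Pb(B)|$ over all $t$, all $A\in\sigma(X_i,i\le t)$ and all $B\in\sigma(X_i,i\ge t+k)$.

\begin{assumption}\label{as:poly}
There are $a\in(1,\infty]$, $q\in(2,\infty]$ and $c_\alpha,b>0$ such that:
\begin{itemize}
\item[(i)] $\alpha(k)\le c_\alpha k^{-a}$ for all $k\ge1$, where $a=\infty$ means that the $X_t$ are independent;
\item[(ii)] $\Pb(|X_{u,t}|>x)\le(b/x)^q$ for all $u,t$ and $x>0$, where $q=\infty$ means that $|X_{u,t}|\le b$.
\end{itemize}
\end{assumption}
\begin{assumption}\label{as:eig}
$\max_j\lambda_{\max}(\Sigma_j^*)\le\overline\mu$.
\end{assumption}
\begin{assumption}\label{as:exp}
There are $\rho\in(0,1)$ and $c_\alpha,b,\gamma>0$ such that $\alpha(k)\le c_\alpha\rho^k$ and $\Pb(|X_{u,t}X_{v,t}|>x)\le\exp(1-(x/b)^\gamma)$ for all $k,u,v,t$ and $x>0$.
\end{assumption}

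Assumption~\ref{as:exp} is the condition of \citet{LP}. It implies Assumption~\ref{as:poly} for all finite $a$ and $q$, and it is used only where stated. By Assumption~\ref{as:eig} no jump exceeds $\overline\mu\sqrt p$, so we always take $\eta\le\overline\mu\sqrt p$.

The rates depend on $a$ and $q$ only through
\[
\nu=\frac{1+1/a}{1-2/q}\in[1,\infty).
\]
Define the critical regime length $\Delta^*$ and the localization rate $r^*$ by
\begin{equation}\label{eq:rates}
\Delta^*=\begin{cases}
p^{3/2}/\eta^2, & \nu<3/2,\\
p^{3/2}\sqrt{\log p}\,/\eta^2, & \nu=3/2,\\
p^{\nu}/\eta^2, & 3/2<\nu<2,\\
p^2\log(e+1/\eta)/\eta^2, & \nu=2,\\
(p/\eta)^\nu, & \nu>2,
\end{cases}
\qquad
r^*=r_0+\frac{(\Delta^*)^2}{\Delta},\quad
r_0=\begin{cases}p^\nu/\eta^2,&\nu<2,\\ \Delta^*,&\nu\ge2.\end{cases}
\end{equation}
The bounds below are non-asymptotic, so $p$, $\eta$ and $\Delta$ may vary with $T$ in any way.

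\subsection{Unrestricted case}

The first result gives the exact number of change points and their dates.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{as:poly} and~\ref{as:eig} hold and that $\Delta\ge CK\Delta^*$.
\begin{itemize}
\item[(i)] If $K=1$ and $\lambda=\eta^2/2$, then $\Pb(\widehat m\ne m^*)\le\Pb(\Ec^c)\le CL(\Delta^*/\Delta)^c$.
\item[(ii)] For any $K$ and $\lambda$, any $j\le m^*$ and any $x\ge1$, $\Pb\big(\Ec\cap\{|\widehat T_j-T_j^*|>xr^*\}\big)\le Cx^{-c}$.
\end{itemize}
\end{theorem}

Hence, if $L=O(1)$ and $\Delta/\Delta^*\to\infty$, then $\Pb(\widehat m=m^*)\to1$ and $\max_j|\widehat T_j-T^*_j|=O_p(r^*)$. The next result shows that neither rate can be improved. Let $\Pc$ be the class of laws that satisfy \eqref{eq:class} and Assumptions~\ref{as:poly} and~\ref{as:eig}.

\begin{theorem}\label{th:lower}
Let $\overline\mu\ge2$, let $c_\alpha$ and $b$ exceed a constant depending only on $(a,q)$, and suppose that $T\ge3\Delta$ and $\eta\le c$.
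\begin{itemize}
\item[(i)] If $\Delta\le c\Delta^*$, then every estimator $\widetilde m$ satisfies $\sup_{\Pb\in\Pc}\Pb(\widetilde m\ne m^*)\ge1/3$.
\item[(ii)] Every estimator $\widetilde T$ satisfies $\sup_{\Pb\in\Pc:\,m^*=1}\Pb\big(|\widetilde T-T_1^*|\ge c\min(\Delta,r^*)\big)\ge1/3$.
\end{itemize}
If $a=q=\infty$, both points hold for all $\eta\le c\sqrt p$, and they hold already for independent vectors with coordinates $\pm1$ and covariance eigenvalues in $[0.9,1.1]$.
\end{theorem}

The condition $\nu<3/2$ reads $2/a+6/q<1$. In this region, temporal dependence and heavy tails do not change the detection boundary, although they do change $r_0$. The condition $\nu<2$ reads $1/a+4/q<1$, which is the classical condition for a finite long-run variance of $X_{u,t}X_{v,t}$. For independent observations, the transitions occur at tail indices six and four. At tail index three, regimes of length $(p/\eta)^3$ are needed.

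The term $r_0$ is the cost of dating a jump of known direction. The term $(\Delta^*)^2/\Delta$ is the cost of learning that direction; a term of this type appears for mean changes in \citet{WS}. When $\nu\le3/2$, a break can be dated to within a window much shorter than the one needed to detect it. When $\nu>3/2$, the two lengths have the same order.

Under exponential conditions, the number of change points is unrestricted.

\begin{theorem}\label{th:many}
Suppose that Assumptions~\ref{as:eig} and~\ref{as:exp} hold, that $\lambda=\eta^2/2$, and that
\[
\Delta\ge CK\max\big(p^{3/2}/\eta^2,\ K\log p\big).
\]
Then $\Pb(\Ec^c)\le CL2^{-K}$, and Theorem~\ref{th:upper}(ii) holds with
\[
r^*=\frac{p(\log p)^{1+1/\gamma}}{\eta^2}+\frac{p^3}{\Delta\eta^4}.
\]
\end{theorem}

With $K=\lceil2\log_2T\rceil$, we get $\Pb(\widehat m=m^*)\to1$ under a condition that is implied by Assumption~3 of \citet{LP}. The laws in the last sentence of Theorem~\ref{th:lower} satisfy their distributional assumptions when $b\ge1$. The exponent $3/2$ is therefore optimal in their model. So are both terms of $r^*$, apart from the power of $\log p$.

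\subsection{Sparse case}

Let $2p\le s\le p^2$, and let $\Pc_s$ consist of the laws in $\Pc$ for which every $\Sigma_j^*$ has at most $s$ non-zero entries, the diagonal included. In this subsection $\nu<2$, and we put
\[
\kappa_s=p^{2-\nu}s^{\nu-1}.
\]

\begin{theorem}\label{th:sparse}
Let $\Pb\in\Pc_s$. Run the sparse version with $\vartheta=C_1/\sqrt n$, where $C_1$ is a sufficiently large constant, and suppose that $\Delta\eta^2\ge CKs$. Put $\epsilon=CLp^2(e^{-K/2}+K\alpha(n))$.
\begin{itemize}
\item[(i)] With probability at least $1-\epsilon$, we have $\widehat m=m^*$ and, for all $j$, $\|\widehat\Sigma_j-\Sigma_j^*\|_{\max}\le2\vartheta$ and the support of $\widehat\Sigma_j$ is contained in that of $\Sigma^*_j$. On this event $\|\widehat\Sigma_j-\Sigma_j^*\|\le2\vartheta\sqrt s$, and the supports are equal if all non-zero entries exceed $2\vartheta$ in modulus.
\item[(ii)] For $j\le m^*$ and $x\ge1$, $\Pb\big(\widehat m=m^*,\ |\widehat T_j-T_j^*|\le x\kappa_s/\eta^2\big)\ge1-\epsilon-Cx^{-c}$.
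\end{itemize}
Under Assumption~\ref{as:exp}, $\kappa_s$ may be replaced by $p(\log p)^{1+1/\gamma}$.
\end{theorem}

The procedure does not use $s$. The probability $\epsilon$ is small when $K$ is a large multiple of $\log(pL)$ and $Lp^2K\alpha(n)$ is small. Under geometric mixing, the last condition asks only for $\Delta\ge CK^2$.

\begin{theorem}\label{th:sparselower}
Under the conditions of Theorem~\ref{th:lower}, the following hold over $\Pc_s$.
\begin{itemize}
\item[(i)] If $\Delta\eta^2\le c\max\{\kappa_s,\ s\log(1+p^{3/2}/s)\}$, then every estimator of $m^*$ errs with probability at least $1/3$ under some law.
\item[(ii)] Theorem~\ref{th:lower}(ii) holds with $\kappa_s/\eta^2$ in place of $r^*$. If $\Delta\eta^2\le s$, it also holds with $p^3/(\Delta\eta^4)$ in place of $r^*$.
\end{itemize}
\end{theorem}

The localization rate of Theorem~\ref{th:sparse} is thus sharp for every $\nu<2$. To compare the other bounds, take Assumption~\ref{as:exp}, $L=O(1)$, $\eta\le c$ and $s=p^\tau$ with $1<\tau<2$. If $\tau<3/2$, the detection boundary is $\Delta\eta^2\asymp s\log p$. If $\tau\ge3/2$, it is $\Delta\eta^2\asymp p^{3/2}$, as for unrestricted matrices. For $\tau>3/2$, sparsity still helps localization, and it does so abruptly. The minimax error is of order $p^{3-\tau}/\eta^2$ when $\Delta\eta^2=s$, and of order $p/\eta^2$, up to logarithms, when $\Delta\eta^2=Cs\log p$.

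\section{Implementation and tuning parameter selection}\label{sec:impl}

All block means follow from the cumulative sums of $Y_t$, so both versions need $O(Tp^2)$ operations.

In the unrestricted version, stage (ii) has no threshold, and Theorem~\ref{th:upper}(ii) holds with $\eta$ replaced by the actual size of the $j$-th jump. The threshold of stage (i) can also be removed when the regimes are stationary and the process is absolutely regular. Let $\beta(k)$ be the $\beta$-mixing coefficient, again with a supremum over the cut point.

\begin{theorem}\label{th:free}
Suppose that Assumptions~\ref{as:poly} and~\ref{as:eig} hold, that $(X_t)$ is strictly stationary within each regime, and that $\Delta\ge CK\Delta^*$. With $\lambda=0$, we have $\Pb(\Ec^c)\le CL(e^{-K/32}+K\beta(n))$.
\end{theorem}

This version is scale invariant and uses none of $\eta,a,q,b,c_\alpha,\overline\mu$. The processes in the proof of Theorem~\ref{th:lower} are stationary within regimes and satisfy $\beta(k)\le Ck^{-a}$. Hence the lower bounds remain valid under the additional conditions.

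\section{Concluding remarks}

We obtained the minimax rates for detecting and dating covariance breaks under mixing, tail and eigenvalue conditions alone. Some questions remain open. The procedure takes $\Delta$ as an input, and we have not determined the sharp dependence on $T/\Delta$ when this ratio diverges. For general $(a,q)$, the lower bounds concern bounded jumps. In the sparse case, the detection bounds do not match when $\nu\ge3/2$ and $p^{3/2}\ll s\ll p^2$, they can differ by a logarithm when $s$ is close to $p^{3/2}$, and $\nu\ge2$ is not treated. The constants are not optimized, and we have not studied the procedure numerically.

\appendix

\section{Intermediary results}

For a random element $U$ of a Euclidean space, let $Q_U(v)=\inf\{x\ge0:\Pb(\|U\|>x)\le v\}$. Write $\cov(U,V)=\Eb\langle U,V\rangle-\langle\Eb U,\Eb V\rangle$. We use the Hilbert space form of Rio's inequality \citep[Lemma 2]{MPU}. It states that, if $U$ and $V$ are square integrable and the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$ is at most $\alpha$, then
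\begin{equation}\label{eq:rio}
|\cov(U,V)|\le C_0\int_0^\alpha Q_U(v)Q_V(v)\,dv,
\end{equation}
where $C_0$ is universal and in particular free of the dimension. If $\|U\|^2\le A$ and $\|V\|^2\le A'$, applying \eqref{eq:rio} to $U\otimes U$ and $V\otimes V$ gives
\begin{equation}\label{eq:dec}
\Eb\langle U,V\rangle^2\le\tr(M_UM_V)+C_0\alpha AA'.
\end{equation}

Put $\alpha(0)=1$. Under Assumption~\ref{as:poly}, for $0<v\le1$,
\begin{equation}\label{eq:count}
\#\{k\ge0:\alpha(k)>v\}\le Cv^{-1/a}.
\end{equation}
Let $\chi=1/(1-2/q)$, so that $\nu=\chi(1+1/a)$, and let $B(v)=2\chi b^2pv^{-2/q}$. For any event $E$,
\[
\Eb[\|X_t\|^2\mathbf 1_E]\le p\int_0^{\Pb(E)}b^2v^{-2/q}\,dv=\chi b^2p\,\Pb(E)^{1/\chi}.
\]
For $E=\{\|X_t\|^2>B(v)\}$, the left side is at least $B(v)\Pb(E)$. Since $\|Y_t\|=\|X_t\|^2$, it follows that
\begin{equation}\label{eq:tail}
\Pb(\|Y_t\|>B(v))\le v,\qquad \Eb\big[\|Y_t\|\mathbf 1\{\|Y_t\|>B(v)\}\big]\le Cpv^{1/\chi}.
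\end{equation}
The eigenvalue bound enters as follows. For a matrix $A$ with $\|A\|=1$, we have $\langle A,Y_t\rangle^2\le\|X_t\|^2\|AX_t\|^2$ and $\Eb\|AX_t\|^2\le\overline\mu$. Hence, for every $x>0$,
\begin{equation}\label{eq:key}
\Eb\big[\langle A,Y_t\rangle^2\mathbf 1\{\|Y_t\|\le x\}\big]\le\overline\mu x .
\end{equation}

Assumptions~\ref{as:poly} and~\ref{as:eig} are in force in Lemmas~\ref{lem:spec}--\ref{lem:dir}. For $0<z\le p$, put $v_z=(z/p)^\chi$ and $Y_t^z=Y_t\mathbf 1\{\|Y_t\|\le B(v_z)\}$. By \eqref{eq:tail}, $\Eb\|Y_t-Y_t^z\|\le Cz$.

\begin{lemma}\label{lem:spec}
Let $J$ be an interval, and let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the covariance operator $\Omega$ of $|J|^{-1/2}\sum_{t\in J}Y_t^z$. For every integer $r$ with $z\le r\le p$,
\[
\omega_1+\dots+\omega_r\le Cp^\nu\int_{z/2}^rx^{1-\nu}\,dx .
\]
For $r=p$, the right side also bounds $\tr\Omega$.
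\end{lemma}

\begin{proof}
Note that $B(v_x)v_x\asymp x$ and $B(v_x)^2v_x^{1-1/a}\asymp p^\nu x^{2-\nu}$. Let $\Pi$ be an orthogonal projection of rank $r$ on $\Rb^{p\times p}$, and put $Z_t=Y_t^z-Y_t^r$. Then
\[
\tr(\Pi\Omega)\le4\sum_{k\ge0}\max_t|\cov(\Pi Y_t^r,\Pi Y^r_{t+k})|+4\sum_{k\ge0}\max_t|\cov(Z_t,Z_{t+k})| .
\]
Summing \eqref{eq:key} over an orthonormal basis of the range of $\Pi$ gives $\Eb\|\Pi Y_t^r\|^2\le r\overline\mu B(v_r)\le CB(v_r)^2v_r$. When $r=p$ we have $v_r=1$, so the final bound also holds if $\Pi$ is the identity. By the Cauchy--Schwarz inequality, \eqref{eq:rio} and \eqref{eq:count}, the first sum is at most
\[
CB(v_r)^2\sum_{k\ge0}\min(v_r,\alpha(k))\le CB(v_r)^2v_r^{1-1/a}\le Cp^\nu r^{2-\nu}.
\]
By \eqref{eq:tail}, $Q_{Z_t}(v)\le B(\max(v,v_z))\mathbf 1\{v<v_r\}$. By \eqref{eq:rio}, \eqref{eq:count} and the substitution $v=v_x$, the second sum is at most
\[
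C\int_0^{v_r}v^{-1/a}B(\max(v,v_z))^2\,dv\le Cp^\nu\Big(z^{2-\nu}+\int_z^rx^{1-\nu}\,dx\Big).
\]
Both $r^{2-\nu}$ and $z^{2-\nu}$ are at most $C\int_{z/2}^rx^{1-\nu}dx$. Maximizing over $\Pi$ completes the proof.
\end{proof}

We now define two noise levels $\varepsilon_1\le\varepsilon_2$. For $\nu<2$, let $H=\Delta^*\eta^2$, which satisfies
\begin{equation}\label{eq:H}
H^2\asymp p^{2\nu}\sum_{r\le p}r^{2-2\nu},\qquad H\ge\max(p^{3/2},p^\nu),
\end{equation}
and put $\varepsilon_1(k)=p^\nu/k$ and $\varepsilon_2(k)=H/k$. For $\nu=2$, put $\varepsilon_1(k)=\varepsilon_2(k)=p^2\log(e+k/p^2)/k$. For $\nu>2$, put $\varepsilon_1(k)=\varepsilon_2(k)=p^2k^{-2/\nu}$. Since $\eta\le\overline\mu\sqrt p$, we have $\Delta^*\ge r_0\ge cp^{1/a}$ in all cases. From \eqref{eq:rates},
\begin{equation}\label{eq:scale}
\begin{aligned}
&\varepsilon_1(k)\le C\eta^2(r_0/k)^c &&\text{for }k\ge r_0,\\
&\varepsilon_2(k)\le C\eta^2(\Delta^*/k)^c\quad\text{and}\quad\alpha(k)\le C/p &&\text{for }k\ge\Delta^*.
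\end{aligned}
\end{equation}

\begin{lemma}\label{lem:dev}
Let $J,J'$ be intervals of lengths $k,k'$, and put $U=U(J)$ and $V=U(J')$. Let $y\ge1$.
\begin{itemize}
\item[(i)] If $\nu<2$, then $\|M_U\|_\op\le Cp^\nu/k$, $\|M_U\|_\HS\le CH/k$ and $\tr M_U\le Cp^2/k$.
\item[(ii)] For every fixed matrix $D$, $\Pb\big(|\langle D,U\rangle|>y\|D\|\sqrt{\varepsilon_1(k)}\big)\le C/y$.
\item[(iii)] If the strong mixing coefficient between the observations in $J$ and those in $J'$ is at most $C/p$, then $\Pb\big(|\langle U,V\rangle|>y\sqrt{\varepsilon_2(k)\varepsilon_2(k')}\big)\le Cy^{-2/5}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $U=U_1+U_2$, where $U_1$ is the centered average of $Y_t^z$ over $J$. Then $M_{U_1}=\Omega/k$ and $\Eb\|U_2\|\le Cz$. We claim that $z$ can be chosen so that
\begin{equation}\label{eq:split}
\begin{gathered}
\|M_{U_1}\|_\op\le C\varepsilon_1(k),\qquad \|M_{U_1}\|_\HS\le C\varepsilon_2(k),\\
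\tr M_{U_1}\le C\sqrt p\,\varepsilon_2(k),\qquad \Eb\|U_2\|\le C\sqrt{\varepsilon_1(k)}.
\end{gathered}
\end{equation}
We use Lemma~\ref{lem:spec} with $\omega_r\le(\omega_1+\dots+\omega_r)/r$ and $\sum_{r>p}\omega_r^2\le\omega_p\tr\Omega$.

If $\nu<2$, then $q>4$ and we may let $z\to0$, so that $U_2=0$. We get $\omega_r\le Cp^\nu r^{1-\nu}$ for $r\le p$, and $\tr\Omega\le Cp^2$. By \eqref{eq:H}, this proves the claim and point (i).

If $\nu=2$, take $z=\min(1,p/\sqrt k)$. Then $\omega_r\le Cp^2\log(2r/z)/r$ for $r\le p$, and $\tr\Omega\le Cp^2\log(2p/z)$. Hence $\|\Omega\|_\HS\le Cp^2\log(2/z)$, and the claim follows.

If $\nu>2$, take $z=pk^{-1/\nu}$. Then $\tr\Omega\le Cp^\nu z^{2-\nu}=Ck\varepsilon_1(k)$, and the claim follows again.

Point (ii) is a consequence of \eqref{eq:split} and the inequalities of Chebyshev and Markov. For (iii), let $x\ge1$ and
\[
U'=U\,\mathbf 1\big\{\|U_1\|^2\le x\sqrt p\,\varepsilon_2(k),\ \|U_2\|^2\le x^2\varepsilon_1(k)\big\}.
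\]
Then $\Pb(U'\ne U)\le C/x$ and $\|U'\|^2\le4x^2\sqrt p\,\varepsilon_2(k)$. Also $M_{U'}\preceq2M_{U_1}+2M'$ for a positive operator $M'$ of trace at most $x^2\varepsilon_1(k)$, so that $\|M_{U'}\|_\HS\le Cx^2\varepsilon_2(k)$. Define $V'$ in the same way. By \eqref{eq:dec}, $\Eb\langle U',V'\rangle^2\le Cx^4\varepsilon_2(k)\varepsilon_2(k')$. The probability in (iii) is therefore at most $C/x+Cx^4/y^2$. Take $x=y^{2/5}$.
\end{proof}

\begin{lemma}\label{lem:dir}
Let $\nu<2$, let $J$ be an interval, and let $\|A\|=1$.
\begin{itemize}
\item[(i)] Every entry of $U(J)$ has variance at most $C/|J|$.
\item[(ii)] If $A$ has at most $2s$ non-zero entries, $s\ge p$, then $\Eb\langle A,U(J)\rangle^2\le C\kappa_s/|J|$.
\item[(iii)] Under Assumption~\ref{as:exp}, $\Eb\langle A,U(J)\rangle^2\le Cp(\log p)^{1+1/\gamma}/|J|$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\zeta=1-4/q>1/a$ and $f_t=\langle A,Y_t\rangle$, where $A$ has at most $2s$ non-zero entries and $s\ge1$. We have $\Eb[X_{u,t}^4\mathbf 1_E]\le C\Pb(E)^\zeta$ for every event $E$. By the Cauchy--Schwarz inequality, $\Eb[f_t^2\mathbf 1_E]\le Cs\Pb(E)^\zeta$. Taking $E=\{|f_t|\ge Q_{f_t}(v)\}$ gives $Q_{f_t}(v)^2\le Csv^{\zeta-1}$. Hence $|\cov(f_t,f_{t+k})|\le Cs\alpha(k)^\zeta$ by \eqref{eq:rio}. With $s=1$, this proves (i).

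For (ii), put $v=(p/s)^\chi$. By \eqref{eq:tail} and \eqref{eq:key}, $\Eb f_t^2\le\overline\mu B(v)+Csv^\zeta\le Csv^\zeta$. Therefore
\[
|J|\,\Eb\langle A,U(J)\rangle^2\le Cs\sum_{k\ge0}\min(v,\alpha(k))^\zeta\le Csv^{\zeta-1/a}=C\kappa_s .
\]

For (iii), take $s=p^2$. A union bound gives $\Pb(\|X_t\|^2>Cp(\log p)^{1/\gamma})\le p^{-1/\zeta}$. So \eqref{eq:key} yields $\Eb f_t^2\le Cp(\log p)^{1/\gamma}$. Use this bound for the covariances at lags up to $C\log p$, and the bound $Cp^2\rho^{\zeta k}$ at the larger lags.
\end{proof}

The last lemma derives both lower bounds from one second moment.

\begin{lemma}\label{lem:red}
Let $T\ge3\Delta$, and let $P_0$ be a law with full support on a finite set. Let $P_\sigma$ have density $1+f_\sigma$ with respect to $P_0$, where $\sigma$ is random with finitely many values. Put $\Qb_{\sigma,k}=P_0^{\otimes(T-k)}\otimes P_\sigma^{\otimes k}$. For $k=0$ and $\Delta\le k\le2\Delta$, let $\Pb_{\sigma,k}$ be a law of $(X_t)$ with no change point if $k=0$, and with the single change point $T+1-k$ otherwise. Suppose that one Markov kernel maps every $\Qb_{\sigma,k}$ to within total variation $1/20$ of $\Pb_{\sigma,k}$. Let $\sigma'$ be an independent copy of $\sigma$, and let $\Phi>0$ satisfy
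\[
\log\Eb\exp\Big(2\Delta\int f_\sigma f_{\sigma'}\,dP_0\Big)\le\Phi .
\]
\begin{itemize}
\item[(i)] If $\Phi\le1/50$, every estimator of $m^*$ errs with probability at least $1/3$ under some $\Pb_{\sigma,k}$.
\item[(ii)] Let $g=\lfloor\Delta\min(1,1/(50\Phi))\rfloor$. Every estimator of $T_1^*$ has error at least $g/2$ with probability at least $1/3$ under some $\Pb_{\sigma,k}$ with $k\ge\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Qb_k=\Eb\,\Qb_{\sigma,k}$, and let $F(k)=\KL(\Qb_k\|\Qb_0)$ be the Kullback--Leibler divergence. By Jensen's inequality,
\[
F(2\Delta)\le\log\int\Big(\frac{d\Qb_{2\Delta}}{d\Qb_0}\Big)^2d\Qb_0=\log\Eb\Big(1+\int f_\sigma f_{\sigma'}\,dP_0\Big)^{2\Delta}\le\Phi .
\]
Given $\sigma$, let $Z_0,Z_1,\dots$ be independent with law $P_\sigma$. By the chain rule, $F(k+1)-F(k)$ is the expected divergence from $P_0$ of the conditional law of $Z_0$ given $Z_1,\dots,Z_k$. By convexity of the divergence, these non-negative increments do not decrease with $k$. So $F$ is non-decreasing and convex. The last $\Delta$ coordinates have the same law under $\Qb_{\Delta+g}$ as under $\Qb_\Delta$. Hence
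\[
\KL(\Qb_{\Delta+g}\|\Qb_\Delta)=F(\Delta+g)-F(\Delta)\le\frac g\Delta F(2\Delta)\le\frac1{50}.
\]
In case (i), we also have $\KL(\Qb_\Delta\|\Qb_0)\le1/50$. By Pinsker's inequality and the assumption on the kernel, the corresponding two mixtures of the $\Pb_{\sigma,k}$ are within total variation $1/10+2/20=1/5$. Every test between them thus has an error probability of at least $2/5$. Apply this to the test $\mathbf 1\{\widetilde m\ge1\}$ for (i), and to the test that selects the date nearer to $\widetilde T$ for (ii).
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper}}

\textbf{\emph{Proof of point (i).}}
Call $i$ a \emph{null index} if $|i-i_j|\ge2$ for all $j$, and a \emph{break index} if $i=i_j$ for some $j$. The event $\Ec$ holds if the decisions at all these indices are correct. At such an index, each of $\Cc_{i-1}$ and $\Cc_{i+1}$ lies in a single regime. Let $D$ be the covariance matrix on $\Cc_{i+1}$ minus that on $\Cc_{i-1}$. Then $D=0$ at a null index and $\|D\|\ge\eta$ at a break index.

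The statistic $W_{i,l}$ equals $\|D\|^2$, plus four linear terms $\pm\langle D,U(J)\rangle$, plus four bilinear terms $\pm\langle U(J),U(J')\rangle$. Here $J\ne J'$ are retained blocks, so they are at distance greater than $n$. Call the vote $l$ \emph{accurate} if each linear term has modulus at most $\|D\|^2/20$ and each bilinear term has modulus at most $\eta^2/20$. An accurate vote has $W_{i,l}\le\eta^2/5$ at a null index and $W_{i,l}\ge3\eta^2/5$ at a break index.

The hypothesis gives $n\ge\Delta^*$. By Lemma~\ref{lem:dev} and \eqref{eq:scale},
\begin{equation}\label{eq:vote}
\Pb(\text{vote } l\text{ is not accurate})\le C\frac{\sqrt{\varepsilon_1(n)}}{\eta}+C\Big(\frac{\varepsilon_2(n)}{\eta^2}\Big)^{2/5}\le C\Big(\frac{\Delta^*}{n}\Big)^c .
\end{equation}
For $K=1$, a union bound over at most $16L$ indices proves (i).

\medskip\noindent\textbf{\emph{Proof of point (ii).}}
Fix a deterministic $i\in\{i_j-1,i_j\}$, and put $D=\Sigma^*_{j+1}-\Sigma_j^*$. Let $J\subset\Cc_i\cup\Cc_{i+1}$ be an interval of length $k\in[r^*,h]$ that lies in one regime. Define
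\[
E_-=\widehat\Sigma(\Cc_{i-3})-\Sigma_j^*,\quad E_+=\widehat\Sigma(\Cc_{i+4})-\Sigma^*_{j+1},\quad N=U(J)-\tfrac12U(\Cc_{i-1})-\tfrac12U(\Cc_{i+2}).
\]
Then $G_i(J)=\langle D+E_+-E_-,\ \pm D/2+N\rangle$, with the plus sign if $J\subset\Bc^*_{j+1}$ and the minus sign if $J\subset\Bc_j^*$. Thus $G_i(J)$ equals $\pm\|D\|^2/2$ plus eleven terms, with coefficients of modulus at most one, of the forms
\begin{equation}\label{eq:eleven}
\langle D,V\rangle,\qquad\langle E_\pm,D\rangle,\qquad\langle E_\pm,V\rangle,\qquad\text{where } V\in\{U(J),U(\Cc_{i-1}),U(\Cc_{i+2})\}.
\end{equation}
It has the correct sign if each of these has modulus at most $\|D\|^2/25$.

Here $E_-=U(\Cc_{i-3})$ and $E_+=U(\Cc_{i+4})$. These two cells are at distance greater than $h\ge\Delta^*$ from the intervals that define $V$. For $k'\in\{k,h\}$, we have
\[
\varepsilon_1(k')\le C\eta^2(r^*/k)^c,\qquad\sqrt{\varepsilon_2(h)\varepsilon_2(k')}\le C\eta^2(r^*/k)^c .
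\]
The first bound follows from \eqref{eq:scale}, and so does the second if $\nu\ge2$. If $\nu<2$, the left side of the second bound equals $\eta^2\Delta^*/\sqrt{hk'}\le C\eta^2\sqrt{r^*/k}$. Lemma~\ref{lem:dev} now gives
\begin{equation}\label{eq:sign}
\Pb(G_i(J)\text{ does not have the correct sign})\le C(r^*/k)^c .
\end{equation}

Consider a step of the bisection at which $T_j^*\in I$ and the quarters have length $k$. Suppose that the sign is correct for each of $J_2,J_3$ that lies in one regime. If $l\le3$, then $G_i(J_l)>0$, so $J_l\not\subset\Bc_j^*$ and $T_j^*\le\max J_l$. If $l\ge3$, then $G_i(J_{l-1})\le0$, so $J_{l-1}\not\subset\Bc^*_{j+1}$ and $T_j^*\ge\min J_{l-1}$. In the remaining cases, these inequalities follow from $T_j^*\in I$. Hence the new interval contains $T_j^*$.

At such a step, the quarters are among the seven intervals of the form $\{uk+1,\dots,uk+k\}$ that are at most three positions away from the one containing $T_j^*$. So at most fourteen deterministic pairs $(i,J)$ matter at each scale.

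Since $r^*\ge c$, we may assume that $x\ge4$ and $xr^*\ge2$. Let $k_0$ be the largest power of two with $2k_0\le xr^*$, so that $k_0>xr^*/4\ge r^*$. On $\Ec$, the error is less than $2k_0$ unless one of the pairs above has an incorrect sign at a dyadic scale $k\in[k_0,h)$. Summing \eqref{eq:sign} over these scales gives $Cx^{-c}$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

\emph{The hidden chain.} Let $\bar p$ be the largest power of two not exceeding $p$. Fix a power of two $w\in[2,\bar p]$ and an integer $\ell\ge1$, and put $N=\ell w/2$. On the levels $r=1,\dots,N$, define two probability vectors and a weight by
\[
\pi_r\propto r^{\chi-1},\qquad\psi_r\propto r^{\nu-1},\qquad\theta_r=(N/r)^{\chi/a}\ge1 .
\]
Then $\pi_r\asymp r^{\chi-1}N^{-\chi}$, $\psi_r\asymp r^{\nu-1}N^{-\nu}$ and $\pi_r\propto\psi_r\theta_r$.

Let $(R_0,V_0)$ have law $\pi\otimes\mathcal U[-1,1]$, where $\mathcal U$ is the uniform law. At each date $t\ge1$, draw independently a proposal $(R'_t,V'_t)\sim\psi\otimes\mathcal U[-1,1]$ and a variable $A_t\sim\mathcal U[0,1]$. Set $(R_t,V_t)=(R_t',V_t')$ if $A_t\le\theta_{R'_t}/\theta_{R_{t-1}}$, and $(R_t,V_t)=(R_{t-1},V_{t-1})$ otherwise. This is an independence Metropolis chain \citep{Ti}. It is reversible and stationary, because $\pi_r\psi_{r'}\min(1,\theta_{r'}/\theta_r)$ is symmetric in $(r,r')$.

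The variable $\Gamma=(N/R_0)^\chi$ satisfies $\Pb(\Gamma>y)\le C/y$ for all $y>0$. Since $\chi-1=2\chi/q$, we also have
\begin{equation}\label{eq:Gamma}
\theta_{R_0}=\Gamma^{1/a},\qquad(N\pi_{R_0})^{-1/2}\le C\Gamma^{1/q}.
\end{equation}

\emph{Mixing.} If $a=\infty$, every proposal is accepted and the states are independent. Otherwise, run two copies from independent stationary states, with the same proposals and the same $A_t$. Consider the copy whose initial weight $\theta$ is the larger. As long as it rejects, the proposals have weight less than $\theta$, so the weight of the other copy stays at most $\theta$. When it first accepts, the other copy therefore accepts too, and the copies merge. At each step it accepts with probability at least $1/\theta$. By the coupling inequality and \eqref{eq:Gamma},
\[
\alpha(k)\le\beta(k)\le2\,\Eb e^{-k/\theta_{R_0}}=2\int_0^\infty e^{-y}\,\Pb(\theta_{R_0}>k/y)\,dy\le Ck^{-a},
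\]
uniformly in $N$.

\emph{The observations.} Let $e_{i,+},e_{i,-}$, $1\le i\le w/2$, be the columns of a Hadamard matrix of order $w$. They are orthogonal vectors in $\{-1,1\}^w$. For $d\in[-1/10,1/10]^N$ and a date $t_0=T+1-k$, put
\[
S_t=\operatorname{sgn}\big(V_t+d_{R_t}\mathbf 1\{t\ge t_0\}\big),\qquad
X_t=\Big((N\pi_{R_t})^{-1/2}\,\xi_t\otimes e_{\lceil R_t/\ell\rceil,S_t},\ \xi_t'\Big).
\]
Here $\xi_t\in\{-1,1\}^{\bar p/w}$ and $\xi'_t\in\{-1,1\}^{p-\bar p}$ consist of independent fair signs, independent of the chain.

The vector $X_t$ is centered, and it is a function of $(t,R_t,V_t,\xi_t,\xi_t')$. So $(X_t)$ inherits the mixing bound. By \eqref{eq:Gamma}, it satisfies Assumption~\ref{as:poly}(ii). For $t<t_0$, its covariance matrix is $I_p$. For $t\ge t_0$, we have $\Pb(S_t=\pm1\mid R_t=r)=(1\pm d_r)/2$. The covariance matrix is then block diagonal, with an identity block of order $p-\bar p$ and $\bar p/w$ blocks equal to
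\[
\frac1w\sum_{i\le w/2}\big\{(1+\bar d_i)e_{i,+}e_{i,+}^\top+(1-\bar d_i)e_{i,-}e_{i,-}^\top\big\},\qquad\bar d_i=\frac1\ell\sum_{r:\lceil r/\ell\rceil=i}d_r .
\]
Its eigenvalues lie in $[0.9,1.1]$, it has at most $pw$ non-zero entries, and the squared jump is $2(\bar p/w)\sum_i\bar d_i^{\,2}$.

\emph{Reduction to independent data.} Put $Z_t=(R'_t,S_t')$ with $S'_t=\operatorname{sgn}(V_t'+d_{R'_t}\mathbf 1\{t\ge t_0\})$. The $Z_t$ are independent. Before $t_0$, their law $P_0$ is the product of $\psi$ and a fair sign. From $t_0$ on, they have density $1+f_d$, where $f_d(r,\pm1)=\pm d_r$. Thus
\[
\int f_df_{d'}\,dP_0=\sum_r\psi_rd_rd'_r .
\]
Modify $X_t$ by replacing $S_t$ with the sign $S'$ of the last accepted proposal, or with $\operatorname{sgn}V_0$ if there is none. Acceptance depends only on the levels and on the $A_t$. Hence the modified process is the image of $(Z_t)$ under a kernel that does not depend on $(d,t_0)$. It equals $(X_t)$ unless $V_{t_0-1}$ and $V_{t_0-1}+d_{R_{t_0-1}}$ have different signs, which has probability at most $1/20$. So Lemma~\ref{lem:red} applies. We use it with three choices, each of which gives a jump of at least $\eta$.

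\emph{(a) Random signs at all levels, for $\nu<2$.} Take $w=\bar p$ and $\ell=1$. Put $\Psi=\sum_r\psi_r^{-2}$, so that $\Psi\asymp H^2$ by \eqref{eq:H}. Let $d_r=\sigma_r\delta_r$, where the $\sigma_r$ are independent fair signs and $\delta_r^2=\eta^2\psi_r^{-2}/(2\Psi)$. Since $\cosh x\le e^{x^2/2}$, we may take
\[
\Phi=2\Delta^2\sum_r\psi_r^2\delta_r^4=\frac{\Delta^2\eta^4}{2\Psi}\le C\Big(\frac\Delta{\Delta^*}\Big)^2 .
\]

\emph{(b) The rarest level, for $\nu<2$.} Take $\ell=1$, $d_1^2=\eta^2w/(2\bar p)$, and $d_r=0$ for $r>1$. Then we may take
\[
\Phi=2\Delta\psi_1d_1^2\le\frac{C\Delta\eta^2}{pw^{\nu-1}}.
\]
For $w=\bar p$, this is at most $C\Delta/r_0$.

\emph{(c) Many levels in one direction, for $\nu\ge2$.} Take $w=\bar p$ and $\ell=\lfloor1/(10\eta)\rfloor$, so that $N\asymp p/\eta$. Put
\[
\Psi'=\sum_{r\le\ell}\psi_r^{-1}\asymp N^\nu\sum_{r\le\ell}r^{1-\nu}\asymp\Delta^*.
\]
Let $d_r=\eta\ell/(\psi_r\Psi')$ for $r\le\ell$, and $d_r=0$ otherwise. Then $d_r\le1/10$ and $\bar d_1=\eta$. We may take $\Phi=2\Delta\eta^2\ell^2/\Psi'\le C\Delta/\Delta^*$.

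Point (i) follows from (a) if $\nu<2$ and from (c) if $\nu\ge2$. For point (ii), choices (b) and (c) give $g\ge\lfloor\min(\Delta,cr_0)\rfloor$, which is at least one when $\eta$ is small enough. For $\nu<2$, choice (a) gives $g\ge\lfloor\min(\Delta,c(\Delta^*)^2/\Delta)\rfloor$. For $\nu\ge2$, we have $\min(\Delta,r^*)\le2\min(\Delta,r_0)$. In both cases, the best choice gives $g\ge c\min(\Delta,r^*)$.

Finally, let $a=q=\infty$. Then $\pi=\psi$ is uniform, and the $X_t$ are independent with coordinates $\pm1$. Both (a) and (b) with $w=2$ have $\max_r|d_r|=\eta/\sqrt{\bar p}$. They are therefore available for all $\eta\le c\sqrt p$, and $r_0=p/\eta^2$ is still large enough to give $g\ge1$. \qed

\subsection{Proof of Theorem~\ref{th:many}}

Assumption~\ref{as:poly} holds with $(a,q)=(8,16)$, for which $\nu=9/7$ and $H=p^{3/2}$. Fix a null index or a break index. The blocks used by different votes are interlaced in time, so strong mixing does not directly decouple the votes. We majorize their failures by sums of products over single blocks.

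Let $x$ be a large constant. For a retained block $J$, put $U'(J)=U(J)\mathbf 1\{\|U(J)\|^2\le xp^2/n\}$. Let $\varphi_J$ be the indicator of the event that $U'(J)\ne U(J)$ or $|\langle D,U(J)\rangle|>\|D\|^2/20$. Define
\[
Z_l=\sum_J\varphi_J+400\eta^{-4}\sum_{(J,J')}\langle U'(J),U'(J')\rangle^2,
\]
where the sums run over the four blocks and the four pairs of vote $l$. Then $Z_l\ge0$, and $Z_l\ge1$ if the vote is not accurate.

Write $\Eb^\circ$ for the expectation when the retained blocks are independent, with unchanged marginal laws. By Lemma~\ref{lem:dev}(i),
\[
\Eb^\circ Z_l\le\frac Cx+\frac{Cp^{3/2}}{n\eta^2}+\frac{Cp^3}{n^2\eta^4}\le2^{-8},
\]
provided that first $x$ and then the constant in the hypothesis are large enough.

Each squared inner product expands into $p^4$ monomials in the entries. With the factor $400\eta^{-4}$, each monomial is bounded by $400x^2p^4/(n\eta^2)^2\le p$. So $Z_l$ is a sum of products of functions of single blocks, and the products of their sup norms add up to at most $4+4p^5\le p^8$.

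For functions $g_1,\dots,g_k$ of distinct retained blocks, induction on \eqref{eq:rio} in time order gives
\[
\Big|\Eb\prod_ug_u-\prod_u\Eb g_u\Big|\le C_0k\alpha(n)\prod_u\|g_u\|_\infty .
\]
Hence, for any set $\mathcal L$ of $\lceil K/4\rceil$ votes,
\[
\Eb\prod_{l\in\mathcal L}Z_l\le2^{-8|\mathcal L|}+4C_0K\alpha(n)p^{8K}\le2\cdot4^{-K}.
\]
The last step uses $n\ge CK\log p$ and geometric mixing. There are at most $2^K$ sets $\mathcal L$. So, with probability at least $1-2^{1-K}$, fewer than $K/4$ votes are inaccurate, and then the decision is correct. A union bound over the indices gives $\Pb(\Ec^c)\le CL2^{-K}$.

For localization, Lemma~\ref{lem:dir}(iii) and Chebyshev's inequality show that Lemma~\ref{lem:dev}(ii) holds with $p(\log p)^{1+1/\gamma}/k$ in place of $\varepsilon_1(k)$. Use this bound for the linear terms in \eqref{eq:eleven}. The bound for the bilinear terms uses only $r^*\ge(\Delta^*)^2/\Delta$. The rest of the proof of Theorem~\ref{th:upper}(ii) is unchanged. \qed

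\subsection{Proof of Theorem~\ref{th:sparse}}

\textbf{\emph{Proof of point (i).}}
Fix a cell that lies in one regime, and fix an entry. For $l\le2K$, let $I_l$ indicate that this entry of the $l$-th block mean deviates from its expectation by more than $\vartheta$. By Lemma~\ref{lem:dir}(i), $\Eb I_l\le1/8$ if $C_1$ is large enough.

By the definition of $\alpha$, we have $\Eb|\Eb[I_l\mid I_1,\dots,I_{l-1}]-\Eb I_l|\le2\alpha(n)$. So the law of $(I_l)$ is within total variation $4K\alpha(n)$ of the product of its marginals. The median deviates by more than $\vartheta$ only if $\sum_lI_l\ge K$. By Hoeffding's inequality, this has probability at most $e^{-K/2}+4K\alpha(n)$.

Call the cell \emph{good} if no entry of its median deviates by more than $\vartheta$. With probability at least $1-\epsilon$, all cells that lie in one regime are good. On a good cell, $\widehat\Sigma$ vanishes outside the true support and has entrywise error at most $2\vartheta$. So no null index is flagged.

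The hypothesis gives $2\vartheta\sqrt s\le\eta/25$. A jump $D$ has at most $2s$ non-zero entries, so $\|D\|_{\max}\ge\eta/\sqrt{2s}>8\vartheta$. Every break index is therefore flagged. Thus $\Ec$ holds, and (i) follows.

\medskip\noindent\textbf{\emph{Proof of point (ii).}}
We may assume that $\epsilon<1$, so that $p^2\alpha(h)\le1$. It suffices to prove \eqref{eq:sign} with $\kappa_s/\eta^2$ in place of $r^*$, after multiplying each of $E_\pm$ by the indicator that its own cell is good. Each $E_\pm$ is then a function of one cell, has at most $s$ non-zero entries, and satisfies $\|E_\pm\|\le\eta/25$. In particular, $|\langle E_\pm,D\rangle|\le\|D\|^2/25$.

Let $V$ be as in \eqref{eq:eleven}, with an interval of length $k'\ge k$, and put $y=k'\eta^2/\kappa_s\ge1$. By Lemma~\ref{lem:dir}(ii), $\Pb(|\langle D,V\rangle|>\|D\|^2/25)\le C/y$.

Let $V'=V\mathbf 1\{\|V\|^2\le\sqrt y\,p^2/k'\}$. By Lemma~\ref{lem:dev}(i), $\Pb(V'\ne V)\le C/\sqrt y$. Applying Lemma~\ref{lem:dir}(ii) to each value of $E_\pm$ gives $\tr(M_{E_\pm}M_{V'})\le C\eta^2\kappa_s/k'$. By \eqref{eq:dec},
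\[
\Eb\langle E_\pm,V'\rangle^2\le\frac{C\eta^2\kappa_s}{k'}+\frac{C\alpha(h)\eta^2\sqrt y\,p^2}{k'}\le\frac{C\eta^4}{\sqrt y}.
\]
Hence $\Pb(|\langle E_\pm,V\rangle|>\eta^2/25)\le C/\sqrt y$, which proves \eqref{eq:sign}. The bisection argument of Theorem~\ref{th:upper}(ii) completes the proof. Under Assumption~\ref{as:exp}, use Lemma~\ref{lem:dir}(iii) in place of Lemma~\ref{lem:dir}(ii). \qed

\subsection{Proof of Theorem~\ref{th:sparselower}}

Let $w$ be the largest power of two not exceeding $s/p$, so that $2\le w\le\bar p$. Choice (b) in the proof of Theorem~\ref{th:lower} then lies in $\Pc_s$ and has $\Phi\le C\Delta\eta^2/\kappa_s$. Lemma~\ref{lem:red} gives both statements that involve $\kappa_s$.

For the other two, index the first $\bar p$ coordinates by the group $\mathbb G=(\mathbb Z/2\mathbb Z)^{\log_2\bar p}$, whose characters are $\phi_u(z)=(-1)^{u\cdot z}$. Put $v=w/2$, and choose disjoint subsets $\mathbb G_1,\dots,\mathbb G_v$ of $\mathbb G\setminus\{0\}$ with $\bar p/w$ elements each. Let $\sigma$ consist of fair signs $\sigma_i$ and uniform elements $g_i\in\mathbb G_i$, $i\le v$, all independent. Let $P_0$ be uniform on $\mathbb G$, and put
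\[
f_\sigma=\delta\sum_{i\le v}\sigma_i\phi_{g_i},\qquad\delta^2=\frac{\eta^2}{v\bar p}.
\]
Then $|f_\sigma|\le v\delta\le\eta$, so $1+f_\sigma$ is a density.

Given $(Z_t)\sim\Qb_{\sigma,k}$, put $X_{u,t}=\xi_t\phi_u(Z_t)$ for $u\in\mathbb G$, where the $\xi_t$ are independent fair signs. Let the other coordinates be independent fair signs. The covariance matrix is $I_p$ before the change. Since $\phi_u\phi_{u'}=\phi_{u+u'}$, the jump has entry $\delta\sigma_i$ at $(u,u')$ when $u+u'=g_i$, and is zero elsewhere. Its Frobenius norm is $\eta$, and its operator norm is at most $v\delta\le\eta$. The new matrix has $p+v\bar p\le s$ non-zero entries. These laws therefore belong to $\Pc_s$.

We have $\int f_\sigma f_{\sigma'}\,dP_0=\delta^2\sum_i\sigma_i\sigma_i'\mathbf 1\{g_i=g_i'\}$. Put $x=2\Delta\delta^2$. Since $v\bar p\ge s/8$, we have $x\le16\Delta\eta^2/s$. Then
\[
\log\Eb\exp\Big(2\Delta\int f_\sigma f_{\sigma'}\,dP_0\Big)=v\log\Big(1+\frac w{\bar p}(\cosh x-1)\Big)\le\frac{s^2}{p^3}(\cosh x-1)=:\Phi .
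\]
Let $y=p^{3/2}/s$. If $\Delta\eta^2\le s\log(1+y)/80$, then $e^x\le(1+y)^{1/5}\le1+y/5$. Hence $\cosh x-1\le(e^x-1)^2/2\le y^2/50$, so that $\Phi\le1/50$. This proves (i).

If $\Delta\eta^2\le s$, then $x\le16$ and $\Phi\le C\Delta^2\eta^4/p^3$. In this case $p^3/(\Delta\eta^4)\ge p/\eta^2$, so $g\ge1$ for small $\eta$. Lemma~\ref{lem:red}(ii) proves (ii). \qed

\subsection{Proof of Theorem~\ref{th:free}}

The decision at an index uses $4K$ blocks, at mutual distances greater than $n$. By the definition of $\beta$ and induction, their joint law is within total variation $4K\beta(n)$ of the product of their marginal laws. We work under this product law, so that the votes are independent.

At a null index, the block means are identically distributed by stationarity. Exchanging the two blocks in the first factor of $W_{i,l}$ changes its sign, so $\Pb(W_{i,l}>0)\le1/2$. At a break index, \eqref{eq:vote} still holds, since Lemma~\ref{lem:dev} uses only the marginal laws of the blocks and the mixing coefficient between them. Because $n\ge C\Delta^*$, it gives $\Pb(W_{i,l}>0)\ge7/8$.

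By Hoeffding's inequality, the decision is wrong with probability at most $e^{-K/32}$ in both cases. A union bound over the indices completes the proof. \qed

\end{document}
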